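\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Conditioning of natural $L$-spline interpolation for differential operators $L$ of order $2m$ with real frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L=L_1L_2$, where both factors are differential operators of order $m\ge2$ with constant coefficients. Natural interpolation $L$-splines are computed from a band matrix $R$, which depends on how the $2m$ frequencies of $L$ are divided between the factors. For real frequencies, listed in increasing order, we determine all rules of division for which $R$, after a diagonal scaling, has a condition number bounded independently of the knots and the frequencies. The condition is that, for every $k$, each factor receives at least $k-1$ of the $2k$ middle frequencies. It holds for all rules in orders $4$ and $6$. In each higher even order it holds for some rules and fails for others. As a consequence, normalized exponential B-splines with real frequencies have Riesz bounds in $L^2$ which depend only on their order.
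\end{abstract}

\section{Introduction}

Splines made of exponential polynomials are used when the model behind the data is a differential equation. They also arise from multivariate problems: separation of variables reduces a polyspline on strips or annuli to infinitely many univariate splines, whose frequencies are unbounded, see \cite{K}. One therefore wants estimates in which neither the knots nor the frequencies enter the constants.

For $a=(a_1,\dots,a_r)\in\mathbb R^r$ we write
\[
L_a=\prod_{q=1}^r\Big(\frac d{dx}-a_q\Big)
\]
and call $a_1,\dots,a_r$ the \emph{frequencies} of $L_a$. Throughout, $m\ge2$ and $L=L_\Lambda$, where
\[
\Lambda=(\lambda_1,\dots,\lambda_{2m})\in\mathbb R^{2m},\qquad\lambda_1\le\dots\le\lambda_{2m}.
\]
A \emph{splitting} is a set $S\subset\{1,\dots,2m\}$ with $m$ elements. It defines a factorization $L=L_1L_2$, in which $L_1$ has the frequencies $\lambda_i$ with $i\in S$ and $L_2$ has the others.

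\begin{definition}
Let $t_1<\dots<t_n$ with $n>m$. A function $g\in C^{2m-2}(\mathbb R)$ is a \textbf{natural} $L$-spline for the splitting $S$ if $Lg=0$ between consecutive knots and $L_1g=0$ outside $[t_1,t_n]$.
\end{definition}

As for cubic splines, the vector $\mathbf g$ of the values $g(t_j)$ and the vector $\gamma$ of the B-spline coefficients of $L_1g$ satisfy a banded system
\begin{equation}\label{system}
Q^T\mathbf g=R\gamma,
\end{equation}
which can be solved with $O(n)$ operations.

For $m=2$ the matrix $R$ was studied by Kounchev, Render and Tsachev \cite{KRT}. They proved that it is diagonally dominant with factor $1/2$, for all knots, when $L_1$ and $L_2$ have real frequencies $(\xi_1,-\xi_1)$ and $(\xi_2,-\xi_2)$. They also observed that the splitting matters. If $L_1$ has the frequencies $(3,3)$ and $L_2$ has $(-1,-1)$, diagonal dominance can fail. If both factors have $(-1,3)$, it holds for all knots. This leads to the question answered here: \emph{for an operator of arbitrary even order, how should the frequencies be split so that $R$ is always well conditioned?}

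Exponential B-splines have no preferred normalization, so $R$ is determined only up to a scaling of its rows and columns. We therefore use the optimally scaled condition number of Bauer \cite{Bauer},
\[
\cond^*(R)=\inf_{D_1,D_2}\|D_1RD_2\|_\infty\,\|(D_1RD_2)^{-1}\|_\infty,
\]
where $D_1,D_2$ are positive diagonal matrices.

\begin{definition}
A splitting $S$ is \textbf{balanced} if, for each $k=1,\dots,m$, it contains $k-1$, $k$ or $k+1$ of the $2k$ indices $m-k+1,\dots,m+k$.
\end{definition}

\begin{theorem}\label{main}
Let $m\ge2$ and let $S$ be a splitting.

a) If $S$ is balanced, then $\cond^*(R)\le C_m$ for all real $\lambda_1\le\dots\le\lambda_{2m}$, all $n>m$ and all $t_1<\dots<t_n$. The constant depends only on $m$.

b) If $S$ is not balanced, then there is a vector $\Lambda$ with entries in $\{-1,0,1\}$ for which $\cond^*(R)$ is an unbounded function of the knots, already for $n=m+2$.
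\end{theorem}

The splittings $\{1,3,\dots,2m-1\}$ and $\{1,\dots,m\}$ are balanced. So one may always deal the frequencies alternately to the two factors, or give the smaller half to one of them. In orders $4$ and $6$ every splitting is balanced. In order $8$ exactly two of the $70$ splittings are not, and they occur for the direct analogue of the symmetric case of \cite{KRT} quoted above.

Let us compare this with earlier work. For $\Lambda=0$, part a) follows from de Boor's theorem on the stability of polynomial B-splines \cite{dB}. Shadrin \cite{Sh} proved the deeper bound for the particular scaling which governs the orthogonal projector in $L^\infty$. Volkov \cite{Vo} studied the totally positive systems for the other derivatives of a polynomial spline. Keryan and Passenbrunner \cite{KP} extended Shadrin's theorem to Chebyshevian splines on a fixed interval, with constants which depend on the weight functions, hence in our setting on the frequencies. The estimates known to us which are uniform in the frequencies concern special operators of order at most $4$; besides \cite{KRT}, see \cite{KR,KRST,BIT}. Theorem \ref{main} covers all orders and needs no relation between $L_1$ and $L_2$. In particular $R$ need not be symmetric. We do not treat complex frequencies, and we make no attempt to find a good value of $C_m$.

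The paper is arranged as follows. Section 2 gives an integral formula and a majorant for exponential B-splines, and Section 3 defines the matrix $R$. In Section 4 we show that $\cond^*(R)$ is controlled by the products $R_{jj}(R^{-1})_{jj}$. In Section 5 a correlation inequality bounds each product by a quantity which involves only $m+1$ of the given knots. This step replaces the energy argument available for symmetric $R$. In Section 6 we estimate that quantity by a count at each length scale and prove part a). Part b) is proved in Section 7. In Section 8 we deduce that the $L^2$ form of de Boor's theorem holds for exponential B-splines, uniformly in their real frequencies.

\section{The fundamental function and the B-splines}

For $a\in\mathbb R^r$ the \emph{fundamental function} $\Phi_a$ is the solution of $L_a\Phi_a=0$ whose derivatives of order less than $r-1$ vanish at $0$ and for which $\Phi_a^{(r-1)}(0)=1$. Let $\Phi_a^+$ equal $\Phi_a$ on $(0,\infty)$ and $0$ elsewhere. Then $\Phi_a^+$ is a Green function of $L_a$, and $\Phi_a^+*\Phi_{a'}^+=\Phi^+_{(a,a')}$.

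For $x=(x_1<\dots<x_r)$ we put
\[
V(a;x)=\frac{\det(e^{a_ix_j})_{i,j=1}^r}{\prod_{i<j}(a_j-a_i)},
\]
extended by continuity to coinciding frequencies. This function is symmetric in $a$. We shall use the following estimate of Graczyk and Sawyer \cite[Theorem 3.1]{GS}, which they state for the spherical function $V(a;x)/\prod_{i<j}(x_j-x_i)$. We agree that $1/0=\infty$.

\begin{theorem}[Graczyk, Sawyer]\label{GS}
For $a_1\le\dots\le a_r$ and $x_1<\dots<x_r$, the quotient of $V(a;x)$ and
\[
e^{a_1x_1+\dots+a_rx_r}\prod_{i<j}\min\Big(x_j-x_i,\frac1{a_j-a_i}\Big)
\]
lies between two positive constants which depend only on $r$.
\end{theorem}

We write $y\prec x$ if $x_1<y_1<x_2<\dots<y_{r-1}<x_r$, and we denote by $|x|$ the sum of the entries of a vector $x$. For $a\in\mathbb R^m$ and $T=(\tau_0<\dots<\tau_m)$ we define
\begin{equation}\label{pattern}
B(x\,|\,a,T)=\int\prod_{q=1}^me^{a_q(|y^{q-1}|-|y^q|)}\,dy^1\cdots dy^{m-1},
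\end{equation}
where the integral is over all arrays $T=y^0\succ y^1\succ\dots\succ y^m=(x)$. These arrays are called Gelfand--Tsetlin patterns; for their relation to polynomial B-splines see \cite{Ol}. The next result shows that $B$ is the usual B-spline with frequencies $-a$.

\begin{proposition}
Let $B=B(\cdot\,|\,a,T)$ and $V_r=V(a;T\setminus\tau_r)$. For $f\in C^m(\mathbb R)$ we have
\begin{equation}\label{peano}
\int B\,L_af=\sum_{r=0}^m(-1)^{m-r}V_r\,f(\tau_r).
\end{equation}
Moreover $B$ is symmetric in $a$, and
\begin{equation}\label{trunc}
B(x)=\sum_{r=0}^m(-1)^{m-r}V_r\,\Phi_a^+(\tau_r-x)=\sum_{r=0}^m(-1)^rV_r\,\Phi_{-a}^+(x-\tau_r).
\end{equation}
For $z=(z_1<\dots<z_m)$, the integral in (\ref{pattern}) taken over the arrays $z=y^0\succ\dots\succ y^{m-1}$, with $|y^m|=0$, equals $V(a;z)$.
\end{proposition}

\begin{proof}
Let $f_1(t)=e^{ct}$. Divide the $j$-th column of $(f_i(x_j))$ by $e^{cx_j}$ and subtract consecutive columns. This gives
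\[
\det\big(f_i(x_j)\big)_{i,j=1}^r=\int_{y\prec x}e^{c(|x|-|y|)}\det\big((f_{i+1}'-cf_{i+1})(y_j)\big)_{i,j=1}^{r-1}\,dy.
\]
By continuity we may assume that the $a_q$ are distinct. Repeated use of the identity for $e^{a_1t},\dots,e^{a_mt}$ gives the formula for $V(a;z)$. For $e^{a_1t},\dots,e^{a_mt},f$ it gives (\ref{peano}), after expansion along the last row. Symmetry follows from (\ref{peano}). Finally, let $\varphi$ be a test function. Both $\int\Phi_a^+(t-x)\varphi(x)dx$ and $(-1)^m\int\Phi_{-a}^+(x-t)\varphi(x)dx$ solve $L_af=\varphi$. Inserting them in (\ref{peano}) gives (\ref{trunc}).
\end{proof}

\begin{proposition}\label{majorant}
Let $0\le p\le m$ and $z=T\setminus\tau_p=(z_1<\dots<z_m)$. Let $h_q(u)=e^{-a_qu}$ for $u$ between $0$ and $2(z_q-\tau_p)$, and $h_q(u)=0$ otherwise. Then
\[
B(\tau_p+u\,|\,a,T)\le V(a;z)\,(h_1*\dots*h_m)(u).
\]
\end{proposition}

\begin{proof}
List the points of $z$ as $z_{\pi(1)},\dots,z_{\pi(m)}$ by increasing distance from $\tau_p$, and use the frequencies in (\ref{pattern}) in the order $a_{\pi(1)},\dots,a_{\pi(m)}$. We mark one entry $\xi_q$ in each row $y^q$, beginning with $\xi_0=\tau_p$. The entry $\xi_q$ is the left neighbour of $\xi_{q-1}$ in $y^q$ if $\pi(q)\le p$, and the right neighbour otherwise.

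If we number the entries of $y^q$ from $0$ to $m-q$, then $y_i^q\in[\tau_i,\tau_{i+q}]$. After $l$ moves to the left and $q-l$ to the right we have $\xi_q=y^q_{p-l}$. So $\xi_q$ exists and lies in the convex hull of $\tau_p,z_{\pi(1)},\dots,z_{\pi(q)}$. Hence $u_q=\xi_q-\xi_{q-1}$ lies between $0$ and $2(z_{\pi(q)}-\tau_p)$.

The entries $\xi_{q-1}$ and $\xi_q$ are adjacent in the chain formed by $y^{q-1}$ and $y^q$. Deleting the marked entries therefore leaves an interlacing array $\tilde y$ with top row $z$, and
\[
|y^{q-1}|-|y^q|=|\tilde y^{q-1}|-|\tilde y^q|-u_q.
\]
We enlarge the integral by letting $\tilde y$ and $(u_q)$ vary independently, subject to these restrictions and to $u_1+\dots+u_m=u$. The result is the asserted product.
\end{proof}

\section{The matrix $R$}

Fix a splitting $S$. For $q=1,\dots,m$ put $a_q=\lambda_i$, where $i$ is the $q$-th smallest element of $S$. Put $b_q=-\lambda_i$, where $i$ is the $q$-th largest element of the complement of $S$. Both $a$ and $b$ are nondecreasing, $L_1=L_a$ and $L_2=L_{-b}$. With $T_j=(t_j,\dots,t_{j+m})$ we define, for $1\le j,l\le n-m$,
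\[
M_j=B(\cdot\,|\,a,T_j),\qquad N_l=B(\cdot\,|\,b,T_l),\qquad R_{jl}=\int M_jN_l.
\]
Thus $R_{jl}>0$ for $|j-l|<m$, and $R_{jl}=0$ otherwise. The $n\times(n-m)$ matrix $Q$ has the nonzero entries
\[
Q_{j+r,j}=(-1)^{m-r}V(a;T_j\setminus t_{j+r}),\qquad r=0,\dots,m.
\]

If $g$ is a natural spline, then $L_1g$ is an $L_2$-spline of class $C^{m-2}$ supported in $[t_1,t_n]$. Hence $L_1g=\sum\gamma_lN_l$, and (\ref{peano}) gives (\ref{system}). Conversely, suppose that $\gamma$ solves (\ref{system}). Take the solution of $L_1g=\sum\gamma_lN_l$ which has the prescribed values at $t_1,\dots,t_m$. It is a natural spline, and by (\ref{peano}) it has the prescribed values at all knots. For $m=2$ one obtains the matrices of \cite{KRT} by normalizing each B-spline to have the value $1$ at its middle knot.

Adding a constant $c$ to all $\lambda_i$ multiplies $M_j(x)$ by $e^{c(|T_j|-x)}$ and $N_l(x)$ by $e^{-c(|T_l|-x)}$. This is a diagonal scaling of $R$, so we may assume that
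\begin{equation}\label{center}
\lambda_m\le0\le\lambda_{m+1}.
\end{equation}
From now on $p$ is the number of elements of $S$ in $\{1,\dots,m\}$. Then
\begin{equation}\label{halves}
\begin{aligned}
\lambda_1,\dots,\lambda_m&\quad\text{are}\quad a_1,\dots,a_p,\ -b_{p+1},\dots,-b_m,\\
\lambda_{m+1},\dots,\lambda_{2m}&\quad\text{are}\quad a_{p+1},\dots,a_m,\ -b_1,\dots,-b_p,
\end{aligned}
\end{equation}
up to order.

A matrix is called \emph{totally positive} if all its minors are nonnegative. For increasing points $x_l$ the collocation matrices $(M_j(x_l))$ and $(N_j(x_l))$ are totally positive, and a square one is invertible if its diagonal entries are positive; see \cite[Chapter 10]{Ka} and \cite[Chapter 9]{Sc}. We also need the composition formula
\begin{equation}\label{comp}
\det\Big(\int F_jG_l\Big)_{j,l=1}^N=\int_{x_1<\dots<x_N}\det\big(F_j(x_l)\big)\det\big(G_j(x_l)\big)\,dx.
\end{equation}
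Together these facts give:

\begin{proposition}\label{TP}
For a bounded measurable weight $w\ge0$ the matrix $R^w=(\int M_jN_l\,w)$ is totally positive. It is invertible if $w>0$. In particular $R$ is totally positive and invertible.
\end{proposition}

\section{A criterion for the conditioning of $R$}

Let $A$ be invertible and totally positive, and let $A[I]$ be its principal submatrix with index set $I$. We use the following facts from \cite[Chapter 1]{Pi}. The matrix $K$ with entries $K_{jl}=(-1)^{j+l}(A^{-1})_{jl}$ is totally positive, and
\begin{equation}\label{fischer}
0<\det A\le\det A[I]\,\det A[I^c],\qquad\text{hence}\qquad\det A\le\prod_jA_{jj}.
\end{equation}
Further, if $I$ is an interval of indices, then
\begin{equation}\label{section}
|(A[I]^{-1})_{jl}|\le K_{jl}\qquad(j,l\in I),
\end{equation}
see \cite{BJP}. Indeed, deleting the first row and column of $A$ replaces $K_{jl}$ by $K_{jl}-K_{j1}K_{1l}/K_{11}\in[0,K_{jl}]$, and the same holds for the last row and column.

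The number
\[
\eta(A)=\max_jA_{jj}(A^{-1})_{jj}
\]
is not changed by diagonal scaling, and $1\le\eta(A)\le\cond^*(A)$. There is a converse which does not involve the size of $A$.

\begin{theorem}\label{criterion}
Let $A$ be invertible and totally positive, with $A_{jl}>0$ for $|j-l|=1$ and $A_{jl}=0$ for $|j-l|\ge m$. Put $\eta=\eta(A)$ and $\vartheta=\sqrt{1-\eta^{-2}}$. Then some diagonal scaling $\tilde A$ of $A$ has unit diagonal and satisfies
\[
\tilde A_{jl}\le\eta^{|j-l|},\qquad|(\tilde A^{-1})_{jl}|\le\eta\,\vartheta^{|j-l|}.
\]
Consequently $\|\tilde A^{-1}\|_\infty\le4\eta^3$ and $\cond^*(A)\le4(2m-1)\eta^{m+2}$.
\end{theorem}

\begin{proof}
Scale $A$ to have unit diagonal, so that $K_{jj}\le\eta$. Applying (\ref{section}) to $I=\{j,j+1\}$ we get
\begin{equation}\label{AK}
0<A_{j,j+1}\le K_{j,j+1},\qquad0<A_{j+1,j}\le K_{j+1,j}.
\end{equation}
After a diagonal similarity we may therefore assume that $K_{j,j+1}=K_{j+1,j}$ for all $j$. Jacobi's identity and (\ref{fischer}) give
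\[
K_{jj}K_{j+1,j+1}-K_{j,j+1}^2=\frac{\det A[I^c]}{\det A}\ge\frac1{\det A[I]}\ge1.
\]
Hence $K_{j,j+1}\le\vartheta\sqrt{K_{jj}K_{j+1,j+1}}$. For $j<l$, total positivity gives $K_{j,l+1}K_{ll}\le K_{jl}K_{l,l+1}$. By induction
\[
K_{jl}\le\vartheta^{l-j}\sqrt{K_{jj}K_{ll}}\le\eta\,\vartheta^{l-j}.
\]
In the same way $A_{j,l+1}\le A_{jl}A_{l,l+1}$, and $A_{l,l+1}\le\eta$ by (\ref{AK}). The entries below the diagonal are treated alike. Finally, $(1+\vartheta)/(1-\vartheta)\le4\eta^2$.
\end{proof}

\section{Localization properties of the matrix $R$}

For a Gram matrix, shrinking the domain of integration decreases the quadratic form and so increases the diagonal of the inverse. We shall prove the same monotonicity for $R$, although $R$ need not be symmetric.

Let $x\vee y$ and $x\wedge y$ be the componentwise maximum and minimum. The four functions theorem of Ahlswede and Daykin, in the form of \cite[Theorem 2.1]{KaRi}, says that for nonnegative integrable functions on $\mathbb R^d$
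\begin{equation}\label{four}
f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)\ \text{ for all }x,y
\quad\Longrightarrow\quad\int\!f_1\int\!f_2\le\int\!f_3\int\!f_4.
\end{equation}
Its hypothesis will come from the next inequality. This is a case of known inequalities for products of minors \cite{Sk}, and we include the short proof.

\begin{proposition}\label{super}
Let $F_1,\dots,F_N$ have totally positive collocation matrices. Let $\Delta$ be their collocation determinant, and let $\Delta_i$ be that of the system without $F_i$. If $(x_1,x)\in\mathbb R^N$ and $y\in\mathbb R^{N-1}$ are strictly increasing, then
\[
\Delta(x_1,x)\,\Delta_i(y)\le\Delta(x_1,x\vee y)\,\Delta_i(x\wedge y).
\]
\end{proposition}

\begin{proof}
Form the matrix with $N$ rows whose columns are the values of the $F_j$ at all the points which occur, in increasing order. Matrices with positive minors are dense among the totally positive ones \cite[Chapter 2]{Pi}, so we may assume that all minors are positive. Put the column $(-1)^{i-1}e_i$ in front, where $e_i$ is the $i$-th unit vector. The maximal minors $[I]$ of the new matrix are positive, and those which contain the new column are the values of $\Delta_i$. It now suffices to prove
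\[
[I]\,[I']\le[I\vee I']\,[I\wedge I']
\]
for increasing $N$-tuples $I,I'$ of column indices.

Suppose first that $I$ and $I'$ arise from $I\wedge I'$ by raising one index each, $u$ to $u+1$ and $v$ to $v+1$, where $u+1<v$. With the common indices omitted, the Pl\"ucker relation reads
\[
[u,v]\,[u+1,v+1]=[u+1,v]\,[u,v+1]+[u,u+1]\,[v,v+1],
\]
and the inequality follows. In general, go from $I\wedge I'$ to $I$ and to $I'$ by raising one index by $1$ at a time. The two chains change disjoint sets of positions, so the maxima of their members form a rectangular grid of squares of the kind just treated. Multiply the inequalities for all these squares.
\end{proof}

By (\ref{section}), adding knots at both ends can only increase the diagonal entries of $R^{-1}$. To estimate one such entry we may therefore renumber the knots so that its index is $0$, and assume that the index set of $R$ contains
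\[
J=\{1-m,\dots,m-1\}.
\]
We put $\Omega=[t_0,t_m]$ and $R^\Omega=(\int_\Omega M_jN_l)_{j,l\in J}$. This matrix is totally positive by (\ref{comp}). It is invertible, since one can choose increasing points $x_j\in\Omega\cap(t_j,t_{j+m})$, $j\in J$.

\begin{theorem}\label{local}
For every splitting, $(R^{-1})_{00}\le((R^\Omega)^{-1})_{00}$.
\end{theorem}

\begin{proof}
Let $w>0$ be a bounded weight. Let $G(x_1,x)$ be the integrand in (\ref{comp}) for $\det R^w$. Let $G_0(y)$ be the integrand for $\det R_0^w$, where the subscript means that row and column $0$ are deleted. We set both functions equal to zero at vectors which are not increasing. Proposition \ref{super}, applied to the $M_j$ and to the $N_j$, gives
\[
G(x_1,x)\,G_0(y)\le G(x_1,x\vee y)\,G_0(x\wedge y).
\]
Let $\varphi$ be nonincreasing with $0<\varphi\le1$, and let $\Pi(x)$ be the product of the values of $\varphi$ at the entries of $x$. Then $\Pi(x)\le\Pi(x\wedge y)$. So for fixed $x_1$ we can apply (\ref{four}) to
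\[
f_1=G(x_1,\cdot)\,\Pi,\qquad f_2=G_0,\qquad f_3=G(x_1,\cdot),\qquad f_4=G_0\,\Pi.
\]
Multiply the left side of the conclusion by $\varphi(x_1)\le1$ and integrate over $x_1$. We obtain $\det R^{w\varphi}\det R_0^w\le\det R^w\det R_0^{w\varphi}$, that is,
\[
((R^w)^{-1})_{00}\le((R^{w\varphi})^{-1})_{00}.
\]
Reversing the real line and the order of the indices gives the same for nondecreasing $\varphi$.

Now let $w_\theta=1$ on $\Omega$ and $w_\theta=\theta\in(0,1)$ elsewhere. This weight is a product of two such monotone functions, so $(R^{-1})_{00}\le((R^{w_\theta})^{-1})_{00}$. We have $R^{w_\theta}=\theta R+(1-\theta)(R^\Omega\oplus0)$. The Schur complement of its block with indices outside $J$ is $R^\Omega+O(\theta)$, and we let $\theta\to0$.
\end{proof}

Next we discard the knots outside $\Omega$ and replace them by
\begin{equation}\label{newknots}
t_{-r}=t_0-r\varepsilon,\qquad t_{m+r}=t_m+r\varepsilon\qquad(r=1,2,\dots).
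\end{equation}
For these knots we put $U_j=(t_j,\dots,t_{j+m-1})$ and
\[
P=\prod_{j\in J}\frac{\int M_jN_j}{V(a;U_j)\,V(b;U_{j+1})},\qquad
Z=\det\big(\Phi_\Lambda^+(t_{j+m}-t_l)\big)_{j,l\in J}.
\]
Note that $Z$ does not depend on the splitting.

\begin{proposition}\label{reduce}
The matrix $R$ for the original knots satisfies
\[
R_{00}(R^{-1})_{00}\le\liminf_{\varepsilon\to0}P/Z.
\]
\end{proposition}

\begin{proof}
1. Consider the restrictions to $\Omega$ of the $M_j$, $j\in J$. By (\ref{trunc}), those with $j<0$ span the same space as the functions $\Phi_a^+(t_r-x)$, $0<r<m$. Those with $j>0$ span the same space as the functions $\Phi_{-a}^+(x-t_r)$, $0<r<m$. The same holds for the $N_j$, with $b$ in place of $a$. So a change of the knots outside $\Omega$ multiplies $R^\Omega$ on both sides by block diagonal matrices with middle block $1$. It does not change $((R^\Omega)^{-1})_{00}$. Theorem \ref{local} and (\ref{fischer}) now give, with the knots (\ref{newknots}) on the right,
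\[
R_{00}(R^{-1})_{00}\le\frac{\prod_{j\in J}R^\Omega_{jj}}{\det R^\Omega}\le\frac{\prod_{j\in J}\int M_jN_j}{\det R^\Omega}.
\]

2. On $\Omega$, formula (\ref{trunc}) expresses the $M_j$ through the functions $\Phi_a^+(t_{j+m}-x)$, $j\in J$, by a triangular matrix with diagonal entries $V(a;U_j)$. It expresses the $N_l$ through the functions $\Phi_{-b}^+(x-t_l)$, $l\in J$, by a triangular matrix with diagonal entries $V(b;U_{l+1})$. Hence the last quotient equals $P/Z^\Omega$, where
\[
Z^\Omega=\det\Big(\int_\Omega\Phi_a^+(t_{j+m}-x)\,\Phi_{-b}^+(x-t_l)\,dx\Big)_{j,l\in J}.
\]
The same determinant with integration over $\mathbb R$ is $Z$.

3. It remains to show that $Z/Z^\Omega\to1$. In both determinants replace the last $m$ rows by the divided differences at $t_m,\dots,t_{m+r}$, and the first $m$ columns by those at $t_{-r},\dots,t_0$, where $0\le r<m$. The quotient does not change. The functions $\Phi_a^+$ and $\Phi_{-b}^+$ have locally bounded weak derivatives up to order $m-1$, so the new integrands are bounded uniformly in $\varepsilon$. They vanish outside $[t_{1-m},t_{2m-1}]$. Therefore the two new determinants differ by $O(\varepsilon)$.

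On $\Omega$ the divided differences in the rows converge to $\Phi_a^{(r)}(t_m-x)/r!$, $0\le r<m$. Together with $\Phi_a^+(t_r-x)$, $0<r<m$, these functions form a basis of the span of the $M_j$ on $\Omega$. The same is true for the columns and the $N_l$. Since $R^\Omega$ is invertible, the common limit of the two determinants is not zero.
\end{proof}

\section{Conditioning of $R$ for balanced splittings}

We shall prove that $P\le CZ$ when $S$ is balanced. In this section $C$ denotes constants which depend only on $m$. We assume (\ref{center}) and use the knots (\ref{newknots}). We take $\varepsilon$ smaller than every step $t_{l+1}-t_l$ in $\Omega$, and so small that $2\varepsilon|\lambda_i|<1$ for all $i$.

Both $P$ and $Z$ will be estimated by products of lengths $\delta\ge\varepsilon$. Since
\begin{equation}\label{layer}
\log\delta=\log\varepsilon+\int_\varepsilon^\infty\mathbf 1_{\{\delta>s\}}\frac{ds}s,
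\end{equation}
it will be enough to count, for each $s$, the factors which exceed $s$. We begin with a single diagonal entry.

\begin{proposition}\label{diag}
Let $z=T_j\setminus t_{j+p}$, and let $d_q$ be the largest step between $t_{j+p}$ and $z_q$. If $i$ is the index for which $\lambda_i$ defines $a_q$ or $b_q$, put $\delta_i=\min(d_q,1/|\lambda_i|)$. Let $\delta=\min(\max_{i\le m}\delta_i,\ \max_{i>m}\delta_i)$. Then
\[
\int M_jN_j\le C\,V(a;z)\,V(b;z)\,\frac1\delta\prod_{i=1}^{2m}\min(\delta_i,\delta).
\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{majorant} to $M_j$ and $N_j$, and reflect the functions $h_q$ which belong to $N_j$. This gives
\[
\int M_jN_j\le V(a;z)V(b;z)\,(f_1*\dots*f_{2m})(0).
\]
By (\ref{center}) and (\ref{halves}), $f_i(u)=e^{-|\lambda_iu|}$ on an interval of length at most $2md_q$ with endpoint $0$, and $f_i=0$ elsewhere. The interval lies to the left of $0$ for $i\le m$ and to the right for $i>m$. In particular $f_i(u)\le e^{2m}e^{-|u|/\delta_i}$.

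Suppose that $\delta=\max_{i>m}\delta_i=\delta_{i_0}$ with $i_0>m$; the other case is symmetric. Multiplying every $f_i$ by $e^{u/(2\delta)}$ does not change the value of the convolution at $0$. The $i$-th new function is bounded by $e^{2m}$ and has integral at most $2e^{2m}\min(\delta_i,\delta)$. Use the first bound for $i=i_0$ and the second for all other $i$.
\end{proof}

We now introduce the numbers to be counted. All of them depend on $s\ge\varepsilon$.

A frequency $\lambda$ is \emph{small} if $|\lambda|<1/s$. Let $\alpha_-$ and $\alpha_+$ be the numbers of small $a_q$ with $q\le p$ and with $q>p$. Define $\beta_-$ and $\beta_+$ in the same way for $b$, and put
\[
k_1=\alpha_-+\alpha_+,\quad k_2=\beta_-+\beta_+,\quad k_-=\alpha_-+\beta_+,\quad k_+=\alpha_++\beta_-.
\]
By (\ref{halves}) the small frequencies are $\lambda_{m-k_-+1},\dots,\lambda_{m+k_+}$. Of these, $k_1$ belong to $L_1$ and $k_2$ to $L_2$. With $x_+=\max(x,0)$ we set
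\[
e_s(q)=\big(\min(q-m+k_-,\ m+k_+-q,\ k_-,\ k_+)\big)_+\qquad(0\le q\le2m).
\]

A step is \emph{long} if it exceeds $s$. Let $\chi_e$ be the number of $l\in\mathbb Z$ for which $[t_l,t_{l+e}]$ contains a long step, and let $\Xi(k)=\chi_1+\dots+\chi_k$. All long steps lie in $\Omega$. Hence, for $0\le u\le v\le m$,
\begin{equation}\label{chi}
\#\{j\in J:\ [t_{j+u},t_{j+v}]\text{ contains a long step}\}=\chi_{v-u}.
\end{equation}
The long steps divide the knots into \emph{clusters}. Let $c_l^-$ and $c_l^+$ be the numbers of knots to the left and to the right of $t_l$ in its cluster; they may be infinite. We define
\[
X_l=(\alpha_--c_l^-)_++(\beta_+-c_l^+)_+,\qquad Y_l=(\alpha_+-c_l^+)_++(\beta_--c_l^-)_+,
\]
\[
\omega_l=\begin{cases}1&\text{if }X_lY_l>0,\\X_l+Y_l&\text{otherwise.}\end{cases}
\]
Finally we put $H=t_m-t_0+(m-1)\varepsilon$ and
\[
E=H\,(\lambda_{m+1}+\dots+\lambda_{2m})+(2m-1)^2\log\varepsilon.
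\]
The number $H$ enters through the identity
\begin{equation}\label{H}
\sum_{j\in J}(t_{j+q}-t_{j+q-1})=H\qquad(q=1,\dots,m).
\end{equation}

\begin{proposition}\label{upper}
For every splitting,
\[
\log P\le C+E+\int_\varepsilon^\infty\Big(\Xi(k_1)+\Xi(k_2)-\sum_{l\in\mathbb Z}\omega_l\Big)\frac{ds}s.
\]
\end{proposition}

\begin{proof}
We apply Proposition \ref{diag} for each $j\in J$ and write $z^j=T_j\setminus t_{j+p}$.

1. The expression $\delta^{-1}\prod\min(\delta_i,\delta)$ is a product of $2m-1$ lengths, each at least $\varepsilon$. Let $l=j+p$. The number of $i\le m$ with $\delta_i>s$ is $X_l$, and the number of $i>m$ with $\delta_i>s$ is $Y_l$. Also, $\delta>s$ if and only if $X_lY_l>0$. So exactly $X_l+Y_l-\omega_l$ of the lengths exceed $s$. For $j\notin J$ we have $X_l=Y_l=0$, and $\sum_l(k-c_l^\pm)_+=\Xi(k)$. The total count is therefore
\begin{equation}\label{count1}
\Xi(\alpha_-)+\Xi(\alpha_+)+\Xi(\beta_-)+\Xi(\beta_+)-\sum_l\omega_l.
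\end{equation}
There are $(2m-1)^2$ lengths in all, which accounts for the second term of $E$.

2. We estimate $\prod_{j\in J}V(a;z^j)/V(a;U_j)$ by Theorem \ref{GS}. By (\ref{H}) the exponentials contribute $\exp(H\sum_{q>p}a_q)$. In the other factors we replace each difference of knots by the largest step between them. For $q\le p<q'$ we also replace $a_{q'}-a_q$ by $\max(|a_q|,|a_{q'}|)$. These changes cost a constant. Numerator and denominator then consist of equally many lengths, each at least $\varepsilon$.

We count with (\ref{chi}). A pair $q<q'\le p$ or $p<q<q'$ gives the same count in the numerator as in the denominator. A pair $q=p+1-u$, $q'=p+v$ with $u,v\ge1$ contributes only if $u\le\alpha_-$ and $v\le\alpha_+$. It then gives $\chi_{u+v}$ in the numerator and $\chi_{u+v-1}$ in the denominator. The net count is
\begin{equation}\label{count2}
\sum_{u=1}^{\alpha_-}\sum_{v=1}^{\alpha_+}(\chi_{u+v}-\chi_{u+v-1})=\Xi(k_1)-\Xi(\alpha_-)-\Xi(\alpha_+).
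\end{equation}

3. In the same way $\prod_{j\in J}V(b;z^j)/V(b;U_{j+1})$ gives the factor $\exp(-H\sum_{q\le p}b_q)$ and the count $\Xi(k_2)-\Xi(\beta_-)-\Xi(\beta_+)$. By (\ref{halves}) the two exponentials give the first term of $E$. Add the last count to (\ref{count1}) and (\ref{count2}), and use (\ref{layer}).
\end{proof}

\begin{proposition}\label{lower}
We have $Z>0$ and
\[
\log Z\ge-C+E+\int_\varepsilon^\infty\sum_{q=1}^{2m-1}\chi_{e_s(q)}\,\frac{ds}s.
\]
\end{proposition}

\begin{proof}
1. For increasing vectors $x,y$ the determinant $\det(\Phi^+_{(\lambda)}(y_j-x_l))$ equals $e^{\lambda(|y|-|x|)}$ if $x_1<y_1\le x_2<y_2\le\cdots$, and it is zero otherwise. Since $\Phi^+_\Lambda=\Phi^+_{(\lambda_1)}*\dots*\Phi^+_{(\lambda_{2m})}$, formula (\ref{comp}) gives
\[
Z=\int e^{F(y)}\,dy^1\cdots dy^{2m-1},\qquad F(y)=\sum_{q=1}^{2m}\lambda_q(|y^q|-|y^{q-1}|).
\]
The integral is over the arrays $(y_j^q)$, $0\le q\le2m$, $j\in J$, with $y_j^0=t_j$, $y_j^{2m}=t_{j+m}$ and
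\begin{equation}\label{order}
y_j^{q-1}\le y_j^q\le y_{j+1}^{q-1}.
\end{equation}
The second inequality is absent for $j=m-1$. We call such arrays \emph{admissible}.

2. The functions $(q-m)_+$ and $(q-m)_++e_s(q)$ of $q$ rise from $0$ to $m$ with increments $0$ or $1$. So the arrays $A$ and $A(s)$ with entries
\[
A_j^q=t_{j+(q-m)_+},\qquad A(s)_j^q=t_{j+(q-m)_++e_s(q)}
\]
are admissible. The inequalities (\ref{order}) are preserved by adding a constant and by entrywise minima and suprema. Hence
\[
A'=\sup_{s\ge\varepsilon}\min\big(A+s,\,A(s)\big)
\]
is admissible too. Put $w_j^q=(A'-A)_j^q$ for $0<q<2m$. These numbers have three properties.

First, $w_j^q\ge\varepsilon$, because for $s=\varepsilon$ all frequencies are small and $e_s(q)\ge1$.

Second, $(\lambda_{q+1}-\lambda_q)w_j^q\le2$. Indeed, only those $s$ with $e_s(q)>0$ contribute to $w_j^q$, and for them both $\lambda_q$ and $\lambda_{q+1}$ are small.

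Third, by (\ref{chi}) we have $w_j^q\ge s$ for at least $\chi_{e_s(q)}$ indices $j$.

3. Consider the arrays with entries $y_j^q=A_j^q+\theta_j^qw_j^q$ for $0<q<2m$, where the numbers $\theta_j^q\in[0,1]$ satisfy the inequalities (\ref{order}) among themselves. Since $A\le A'$ are both admissible, so is $y$. Each inequality in (\ref{order}) leads to a larger value of $q+2j$. So the set of these $\theta$ has a positive volume, which depends only on $m$. Summation by parts and (\ref{H}) give
\[
F(y)=F(A)-\sum_{q,j}(\lambda_{q+1}-\lambda_q)\theta_j^qw_j^q\ge H\sum_{i>m}\lambda_i-2(2m-1)^2.
\]
Thus $Z\ge C^{-1}\exp(H\sum_{i>m}\lambda_i)\prod_{q,j}w_j^q$, and (\ref{layer}) completes the proof.
\end{proof}

The assumption on the splitting is needed only to compare the two integrands.

\begin{proposition}\label{count}
If $S$ is balanced, then for every $s\ge\varepsilon$
\[
\Xi(k_1)+\Xi(k_2)-\sum_l\omega_l\le\sum_{q=1}^{2m-1}\chi_{e_s(q)}.
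\]
\end{proposition}

\begin{proof}
If there is no long step, both sides vanish. Otherwise we compare them cluster by cluster. We have $\chi_e=\#\{l:c_l^+<e\}$, so a cluster of $\kappa$ knots contributes $\min(\kappa,e)$ to $\chi_e$. Only $e\le m$ occurs. Moreover $\omega_l$ depends only on $\min(c_l^\pm,m)$, and it vanishes if both numbers equal $m$. Hence the two infinite clusters together contribute the same as one cluster of $2m$ knots. It suffices to consider a cluster of finite size $\kappa$.

Interchanging $\alpha_\pm$ with $\beta_\pm$ interchanges $k_1$ with $k_2$, $k_-$ with $k_+$, and $X_l$ with $Y_l$, and it changes neither side. So we may assume that $k_-\le k_+$. Then the $2k_-$ middle frequencies are small. Since $S$ is balanced,
\begin{equation}\label{bal}
k_1\ge k_--1,\qquad k_2\ge k_--1.
\end{equation}
Put $k=k_1+k_2=k_-+k_+$, $\mu=\min(\kappa,k_-)$ and $\nu=\kappa-\mu$. The cluster contributes to the right side
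\[
\sum_{r=1}^{k-1}\min(r,k-r,\mu)=\mu(k-\mu).
\]
To $\Xi(k_1)+\Xi(k_2)$ it contributes
\[
\sum_{i=0}^{\kappa-1}\big((k_1-i)_++(k_2-i)_+\big).
\]
By (\ref{bal}) the terms with $i<\mu$ equal $k-2i$, and their sum is $\mu(k-\mu)+\mu$. The sum of the other terms is
\[
W=\sum_{i=0}^{\nu-1}\big((\alpha_+-\beta_+-i)_++(\beta_--\alpha_--i)_+\big).
\]
It remains to show that the sum of $\omega_l$ over the cluster is at least $W+\mu$.

In the cluster $c_l^-+c_l^+=\kappa-1$. Exactly $\nu$ of its knots have $X_l=0$, namely those with
\[
c_l^-=\alpha_-+i,\qquad c_l^+=\beta_++(\nu-1-i),\qquad0\le i<\nu.
\]
For these knots $\omega_l=Y_l$, and the sum of these values is $W$. Each of the other $\mu$ knots has $X_l>0$, hence $\omega_l\ge1$.
\end{proof}

\begin{theorem}\label{eta}
There is a constant $\eta_m$, depending only on $m$, such that $\eta(R)\le\eta_m$ for every balanced splitting, all real frequencies and all knots.
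\end{theorem}

\begin{proof}
Propositions \ref{upper}, \ref{lower} and \ref{count} give $P\le CZ$ for all small $\varepsilon$. Now apply Proposition \ref{reduce} to each diagonal entry.
\end{proof}

Theorem \ref{main} a) follows from Theorems \ref{criterion} and \ref{eta}.

\begin{remark}
The scaling need not be computed. Gaussian elimination without pivoting commutes with diagonal scaling, and for totally positive matrices it has a small entrywise relative backward error \cite{BP}. For a balanced splitting, Theorem \ref{main} turns this into a small relative error in the scaled vector $D_2^{-1}\gamma$. This concerns only the solution of (\ref{system}). It says nothing about forming $Q^T\mathbf g$ or recovering $g$ from $\gamma$.
\end{remark}

\section{Conditioning of $R$ for unbalanced splittings}

For an unbalanced splitting, two consecutive B-splines of one family can concentrate at a point where the corresponding B-splines of the other family are continuous and positive. We now make this precise.

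\medskip
\begin{proof}[Proof of Theorem \ref{main} b)]
1. Choose $k$ such that one factor has at most $k-2$ of the $2k$ middle frequencies. We assume that this factor is $L_1$; otherwise exchange the roles of $(a,M_j)$ and $(b,N_j)$ below. Let $\Lambda$ consist of $m-k$ entries $-\xi$, of $2k$ zeros and of $m-k$ entries $\xi$. Replacing $\xi$ by $1$ and $t_j$ by $\xi t_j$ only multiplies $R$ by a constant. So we are free to let $\xi\to\infty$.

Let $\alpha_\pm,\beta_\pm,k_1,k_2$ count the zero frequencies, as in Section 6. Then $\alpha_-+\beta_+=\alpha_++\beta_-=k$ and $\alpha_-+\alpha_+\le k-2$. Therefore
\begin{equation}\label{margin}
\beta_-\ge\alpha_-+2,\qquad\beta_+\ge\alpha_++2.
\end{equation}

2. Fix $t_1<\dots<t_{m+2}$ and normalize the B-splines to have integral $1$. By (\ref{peano}),
\[
\int M_j(x)e^{\zeta x}dx=\frac{V((a,\zeta);T_j)}{V((a,0);T_j)}.
\]
Write the numerator as a confluent determinant. Its rows form three blocks: functions $t^re^{-\xi t}$; the functions $1,\dots,t^{k_1-1},\zeta^{-k_1}e^{\zeta t}$; and functions $t^re^{\xi t}$. In the denominator $t^{k_1}/k_1!$ takes the place of $\zeta^{-k_1}e^{\zeta t}$. The quotient of the remaining Vandermonde factors is a product of powers of $1\pm\zeta/\xi$, and it tends to $1$.

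In the Laplace expansion along the three blocks, one term is exponentially larger than all others. It assigns the first $p-\alpha_-$ knots to the first block and the last $m-p-\alpha_+$ knots to the third. So the quotient tends to the divided difference
\[
k_1!\,\zeta^{-k_1}\,[t_{j+p-\alpha_-},\dots,t_{j+p+\alpha_+}]\,e^{\zeta t}.
\]
Hence $M_j$ converges weakly to the normalized polynomial B-spline $M_j^0$ with these knots, which is a point mass if $k_1=0$.

Likewise $N_l$ converges weakly to the normalized polynomial B-spline $N_l^0$ with knots $t_{l+p-\beta_-},\dots,t_{l+p+\beta_+}$. It is continuous, since $k_2\ge4$. By (\ref{pattern}), $N_l$ is a marginal of a log-concave function, so it is log-concave \cite{Pr}. Log-concave densities which converge weakly to a continuous density converge uniformly \cite[Proposition 2]{CS}. Thus $R_{jl}\to\int N_l^0\,dM_j^0$ for $j,l=1,2$.

3. The measures $M_1^0$ and $M_2^0$ are supported in $I=[t_{1+p-\alpha_-},t_{2+p+\alpha_+}]$. By (\ref{margin}), $I$ lies in the interior of the supports of both $N_1^0$ and $N_2^0$. Let the $k_1+2$ knots in $I$ tend to one point $x_0\in I$, while the other knots stay fixed. Since $k_1+2\le k_2-2$, each $N_l^0$ converges uniformly to a continuous B-spline, which has a positive value $v_l$ at $x_0$. Then $\int N_l^0\,dM_j^0\to v_l$ for $j=1,2$. It follows that
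\[
\cond^*(R)\ge\eta(R)=\Big(1-\frac{R_{12}R_{21}}{R_{11}R_{22}}\Big)^{-1}
\]
takes arbitrarily large values.
\end{proof}

\begin{corollary}
Of the $\binom{2m}m$ splittings, exactly
\[
\tfrac12\big((2+\sqrt2)^m+(2-\sqrt2)^m\big)
\]
give a bound for $\cond^*(R)$ which is uniform in the knots and the real frequencies. For $m=2,3,4,5$ these are $6$ of $6$, $20$ of $20$, $68$ of $70$ and $232$ of $252$.
\end{corollary}

\begin{proof}
The numbers $\#(S\cap\{m-k+1,\dots,m+k\})-k$, $k=0,\dots,m$, form a walk from $0$ to $0$. Each of the increments $1$ and $-1$ arises in one way, and the increment $0$ in two ways. The splitting is balanced when the walk stays in $\{-1,0,1\}$. So the required number is the central entry of the $m$-th power of the $3\times3$ tridiagonal matrix with diagonals $1,2,1$. The eigenvectors with nonzero central entry are $\frac12(1,\pm\sqrt2,1)$, with eigenvalues $2\pm\sqrt2$.
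\end{proof}

For every $m\ge4$ there are unbalanced splittings, for instance those which contain $m-1,m,m+1,m+2$.

\begin{example}
Let $D=d/dx$ and $L=D^4(D^2-1)^2$. The factorization $L_1=(D^2-1)^2$, $L_2=D^4$ belongs to $S=\{1,2,7,8\}$, and $\cond^*(R)$ is unbounded over the knots. Here each factor has a symmetric set of real frequencies. In order $4$ this property guarantees diagonal dominance with factor $1/2$ by \cite{KRT}. For the same $L$, the factorization $L_1=L_2=D^2(D^2-1)$ belongs to $S=\{1,3,5,7\}$, and $\cond^*(R)\le C_4$ for all knots.
\end{example}

\section{The self-adjoint case}

If $L_2$ is the formal adjoint of $L_1$ up to sign, then $R$ is a Gram matrix. In this case we obtain the $L^2$ form of de Boor's stability theorem, and an estimate for the least energy of an interpolant, with constants free of the frequencies.

\begin{theorem}
For each $m\ge2$ there is $c_m>0$ with the following property. For all $a\in\mathbb R^m$, all $t_1<\dots<t_n$ with $n>m$ and all real $\gamma_j$, the B-splines $M_j=B(\cdot\,|\,a,T_j)$ satisfy
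\begin{equation}\label{riesz}
c_m\sum_j\gamma_j^2\|M_j\|_2^2\le\Big\|\sum_j\gamma_jM_j\Big\|_2^2\le m\sum_j\gamma_j^2\|M_j\|_2^2.
\end{equation}
Moreover, let $\mathcal E(\mathbf g)$ be the minimum of $\int_{t_1}^{t_n}|L_af|^2$ over all $f\in H^m(t_1,t_n)$ which take the values $\mathbf g\in\mathbb R^n$ at the knots. Then
\[
c_m\,\mathcal E(\mathbf g)\le\sum_j\frac{(Q^T\mathbf g)_j^2}{\|M_j\|_2^2}\le m\,\mathcal E(\mathbf g).
\]
\end{theorem}

\begin{proof}
Let $\Lambda$ consist of the numbers $\pm a_q$ in increasing order. Each pair $a_q,-a_q$ can be given a pair of indices $i,2m+1-i$. Let $S$ be the set of the indices given to the $a_q$. It contains exactly $k$ of the $2k$ middle indices, so it is balanced. Further $N_j=M_j$, so $R$ is the Gram matrix of the $M_j$.

Any two diagonal scalings of $R$ with unit diagonal are similar matrices. By Theorems \ref{criterion} and \ref{eta}, the eigenvalues of the symmetric one are at least $c_m=(4\eta_m^3)^{-1}$. This is the first inequality in (\ref{riesz}). The second holds because at most $m$ of the $M_j$ are nonzero at any point.

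By (\ref{peano}), the functions $L_af$ for the interpolants $f$ are exactly those $\varphi\in L^2(t_1,t_n)$ with $\int M_j\varphi=(Q^T\mathbf g)_j$ for all $j$. Hence $\mathcal E(\mathbf g)=\mathbf g^TQR^{-1}Q^T\mathbf g$, and the last assertion follows from (\ref{riesz}).
\end{proof}

\end{document}
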